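# A short proof of local convergence for the simple inverse power method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple inverse power method of Shao and Yang for the $\theta$-balanced cut is designed to reach a local minimizer in finitely many steps. The existing proof relies on the closed form of the inner subproblem, a case analysis of the subdifferential, and inclusions between subdifferentials. Discrete local optimality needs a further computation. We use instead one application of Jensen's inequality, which bounds the objective near a ternary vector by its values after one-vertex moves. Continuous and discrete local optimality follow together, on a larger set than before. For the balanced cut ($\theta=1$) the proof covers the original subgradient selection unchanged. For $\theta<1$ the printed selection formulas must be corrected, since with them the theorem fails on a path with four vertices. We prove the full statement for the corrected selection.

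## 1. Introduction

Let $G=(V,E,w,\mu)$ be a simple undirected graph with $V=\{1,\dots,n\}$, $E\ne\emptyset$, positive edge weights $w_{ij}$ and positive vertex weights $\mu_i$. Its balanced cut problem is

$$
h(G)=\min_{\emptyset\ne S\subsetneq V}\frac{|E(S,S^c)|}{\min\{\operatorname{vol}(S),\operatorname{vol}(S^c)\}}, \tag{1.1}
$$

where $\operatorname{vol}(S)=\sum_{i\in S}\mu_i$ and $|E(S,S')|$ is the total weight of the edges between $S$ and $S'$. Write $d_i=\sum_jw_{ij}$ and $e=\sum_id_i$. The choices $\mu_i=d_i$ and $\mu_i=1$ give the Cheeger cut and the Sparsest cut.

The inverse power method for (1.1) calls a convex solver at every step [6]. Shao and Yang [12] avoid this by changing the continuous formulation. For $\theta\in(0,1]$, put $\|x\|_{1,d}=\sum_id_i|x_i|$ and

$$
Q(x)=\theta\|x\|_\infty+\frac{1-\theta}{e}\|x\|_{1,d},\qquad
I^+(x)=\sum_{\{i,j\}\in E}w_{ij}|x_i+x_j|,\qquad
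N(x)=\min_{c\in\mathbb R}\sum_i\mu_i|x_i-c|.
$$

They minimize

$$
T(x)=\frac{eQ(x)-I^+(x)}{N(x)} \tag{1.2}
$$

over nonconstant $x\in\mathbb R^n$. The minimum is the $\theta$-balanced cut $h_\theta(G)$, and $h_1(G)=h(G)$. With $H_r=(I^++rN)/e$ and $L_\theta(y,s)=Q(y)-\langle y,s\rangle$, their simple inverse power method $\mathbf{SIP}_\theta$ is

$$
r^k=T(x^k),\qquad s^k\in\partial H_{r^k}(x^k),\qquad
x^{k+1}\in\operatorname*{argmin}_{\|y\|_1\le1}L_\theta(y,s^k). \tag{1.3}
$$

The minimizer is taken proportional to a vector in $\{-1,0,1\}^n$, and $s^k$ comes from a *boundary-detected* selection. The case $\theta=1$ is called $\mathbf{SIP}$.

The main theorem of [12] is local convergence (Theorem 3.5 there). It says that after finitely many steps $r^k$ is constant and $x^k$ is a nonconstant minimizer of $T$ in

$$
U(x^k)=\Big\{y\ne0:\ \Big\|\frac{y}{\|y\|_\infty}-\frac{x^k}{\|x^k\|_\infty}\Big\|_\infty<\frac12\Big\}. \tag{1.4}
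$$

Theorem 3.6 there adds that, for $\theta=1$, reversing the sign of one entry cannot lower $T$.

The proof in [12] imports a descent criterion and the closed-form inner solution from [14]. A four-case analysis then compares the selected subgradient with all the others, and inclusions between subdifferentials carry the result to $U(x^k)$. The discrete statement needs a separate three-case computation with medians. The analyses of the anti-Cheeger cut [11] and of digraph conductance [13] start from the same descent criterion. Testing all subgradients is also the usual criterion for local optimality in polyhedral difference-of-convex programming; see [4, Section 2].

Our first contribution is a proof that needs none of these steps and looks only at one-vertex moves. If such a move improves $x^k$, the iteration descends (Lemma 3.2). If none does, $x^k$ is optimal on a cone that contains $U(x^k)$ and, when $x^k$ is binary, all its one-entry sign reversals (Lemma 2.1). Both theorems of [12] follow at once (Theorem 3.4).

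Our second contribution is a correction for $\theta<1$. The selection in [12] compares a certain quantity with $0$, where the right threshold is $(1-\theta)d_i$. Example 3.6 shows that with the printed formulas the theorem is false for every $\theta\in(0,1)$. Remark 3.3 lists exactly what we change. Nothing has to be changed for $\theta=1$.

The algorithm, its boundary indicator and the finiteness argument are from [12]. Linearity along short segments was used in [11, Theorem 3.2]. Like our use of level sets, it goes back to the Lovász extension [8, 2]. Subgradients that are tight at a neighboring set are a device from the submodular-supermodular procedure [9, 7]. Lemma 2.1 is a signed, continuous relative of the fact that a one-element local maximum of a submodular function is at least as good as its subsets and supersets; see [5]. A combinatorial description of local minima for the total variation formulation is given in [1]. No result from these papers is assumed below.

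Section 2 relates the continuous problem to the discrete one, Section 3 analyzes the iteration, and Section 4 concludes. Subscripts denote entries and the superscript $k$ counts iterations. We write $\mathbf 1_S$ for the indicator vector of $S$ and $\mathbf 1_i$ for $\mathbf 1_{\{i\}}$. We set $\operatorname{sign}(0)=0$, and $w_{ij}=0$ on non-edges. References to [12] are to the arXiv version of May 2024.

## 2. Equivalent continuous formulations

Call a vector *ternary* if it lies in $\{-1,0,1\}^n$ and *binary* if it lies in $\{-1,1\}^n$. A *neighbor* of a ternary vector $x$ is a ternary vector of the form $x\pm\mathbf 1_i$.

Since $I^+\le\|\cdot\|_{1,d}\le eQ$, we have $T\ge0$. For $r\ge0$ the function $H_r$ is a seminorm, and $F_r:=Q-H_r$ satisfies

$$
eF_r(y)=\begin{cases}N(y)\,(T(y)-r),&y\text{ nonconstant},\\ 0,&y\text{ constant}.\end{cases} \tag{2.1}
$$

We will prove optimality on the cone

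$$
K(x)=\{y:\ (x_i+x_j)(y_i+y_j)\ge0\ \text{ and }\ (x_i-x_j)(y_i-y_j)\ge0\ \text{ for all }i\ne j\}.
$$

Let $R_ix$ be $x$ with the sign of its $i$-th entry reversed. Then

$$
U(x)\subseteq K(x)\ \text{ for ternary }x\ne0,\qquad R_ix\in K(x)\ \text{ for binary }x. \tag{2.2}
$$

Indeed, if $y\in U(x)$ and $\|y\|_\infty=1$, then $y_i\pm y_j$ differs from the integer $x_i\pm x_j$ by less than $1$. For binary $x$ and $j\neq i$, we have $(x_i\pm x_j)(-x_i\pm x_j)=0$.

**Lemma 2.1 (one-vertex inequality).** *Let $x$ be nonconstant and ternary, let $r=T(x)$, and let $y\in K(x)$ with $\|y\|_\infty=1$. Put $\lambda_i=|y_i-x_i|$ and $x^{(i)}=x+\operatorname{sign}(y_i-x_i)\mathbf 1_i$, which is $x$ or a neighbor of $x$. Then*

$$
F_r(y)\ \ge\ \sum_i\lambda_iF_r(x^{(i)}). \tag{2.3}
$$

*In particular, if $F_r\ge0$ at every neighbor of $x$, then $F_r\ge0$ on $K(x)$.*

*Proof.* First, $H_r$ is affine on the segment $[x,y]$. To see this, number the vertices by increasing $x_i+y_i$. Since $y\in K(x)$, both $x$ and $y$ are then nondecreasing, and so is every $z\in[x,y]$. Let $m$ be the first index with $\mu_1+\dots+\mu_m\ge\operatorname{vol}(V)/2$. Then $z_m$ is a weighted median of $z$, so

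$$
eH_r(z)=\sum_{\{i,j\}\in E}w_{ij}|z_i+z_j|+r\sum_i\mu_i|z_i-z_m|.
$$

By the definition of $K(x)$, no expression inside the absolute values changes sign on the segment.

Next, for $t=1/(2n)$,

$$
x+t(y-x)=\Big(1-t\sum_i\lambda_i\Big)x+t\sum_i\lambda_ix^{(i)}
$$

is a convex combination. Apply $H_r$, using affinity on the left and Jensen's inequality on the right. This gives

$$
H_r(y)-H_r(x)\le\sum_i\lambda_i\big(H_r(x^{(i)})-H_r(x)\big).
$$

The function $Q$ satisfies the reverse inequality, term by term. Indeed, $\|x^{(i)}\|_\infty\le\|x\|_\infty=\|y\|_\infty$, and

$$
|y_i|-|x_i|\ge\lambda_i\big(|x^{(i)}_i|-|x_i|\big).
$$

The latter is an equality when $x_i=0$ and is the triangle inequality when $x_i=\pm1$. Subtracting the two inequalities and using $F_r(x)=0$ gives (2.3). The last assertion follows by homogeneity. ∎

For $\|y\|_\infty=1$ and $0\le t<1$, let $y^{[t]}$ be the ternary *level vector* whose $i$-th entry is $\operatorname{sign}(y_i)$ if $|y_i|>t$, and $0$ otherwise. Then

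$$
y=\int_0^1y^{[t]}\,dt,\qquad |y_i|=\int_0^1|y^{[t]}_i|\,dt,\qquad\|y^{[t]}\|_\infty=1. \tag{2.4}
$$

The rest of this section recovers the global statements of [12] and is not needed for local convergence. The $\theta$-balanced cut is defined by

$$
h_\theta(G)=\min_{V_1,V_2}\frac{\theta\sum_{i\notin V_1\cup V_2}d_i+2|E(V_1,V_2)|}{\sum_{j=1}^2\min\{\operatorname{vol}(V_j),\operatorname{vol}(V_j^c)\}}, \tag{2.5}
$$

where $V_1,V_2$ are disjoint and $\mathbf 1_{V_1}-\mathbf 1_{V_2}$ is nonconstant.

**Proposition 2.2 (equivalence).** *The minimum of $T$ over nonconstant vectors is $h_\theta(G)$, and $h_1(G)=h(G)$.*

*Proof.* The quotient in (2.5) equals $T(z)$ for $z=\mathbf 1_{V_1}-\mathbf 1_{V_2}$. The numerators agree because $\|z\|_{1,d}-I^+(z)=2|E(V_1,V_2)|$. Both denominators equal $\min\{\nu_1+\nu_2,\ \nu_0+2\nu_1,\ \nu_0+2\nu_2\}$, where $\nu_1,\nu_2,\nu_0$ are the volumes of $V_1$, $V_2$ and the remaining vertices.

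So for $r=h_\theta(G)$ we have $F_r\ge0$ at all ternary vectors. By (2.4) and the convexity of $H_r$, $F_r(y)\ge\int_0^1F_r(y^{[t]})\,dt\ge0$ whenever $\|y\|_\infty=1$. Hence $\min T=h_\theta(G)$.

For $\theta=1$ and $r=h(G)$, the concave function $1-H_r$ is nonnegative at the binary vectors, hence on $[-1,1]^n$. Thus $T\ge h(G)$, with equality at an optimal cut. ∎

**Remark 2.3.** Global convergence of the exact Dinkelbach scheme ([3]; [12, Theorem 2.2]) follows from a standard estimate [10]. Let $x^{k+1}$ minimize $F_{r^k}$ on a compact set $\Omega$ of nonconstant vectors that contains a minimizer $y$ of $T$, and let $r^k=T(x^k)$. By (2.1),

$$
N(x^{k+1})(r^k-r^{k+1})\ge N(y)\big(r^k-h_\theta(G)\big)\ge0.
$$

Each step therefore multiplies $r^k-h_\theta(G)$ by at most $1-N(y)/\max_\Omega N<1$.

## 3. Simple inverse power method

Since $H_r$ is a seminorm, $s\in\partial H_r(x)$ means that $\langle y,s\rangle\le H_r(y)$ for all $y$, with equality at $x$. For $r=T(x)$ this gives

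$$
F_r(y)\le L_\theta(y,s)\ \text{ for all }y,\qquad L_\theta(x,s)=0. \tag{3.1}
$$

Let $m_k$ be the minimum value of the inner subproblem in (1.3). Testing $y=0$ shows that $m_k\le0$.

### 3.1. Inner subproblem solution

We need no formula for the minimizer. The following lemma only checks that the iteration is well defined.

**Lemma 3.1.** *If $x^k$ is nonconstant, the inner subproblem has a minimizer that is a positive multiple of a nonconstant ternary vector. If $m_k<0$, every minimizer is nonconstant. If $\theta=1$ and $m_k=0$, the ternary vector can be taken binary.*

*Proof.* By homogeneity, $\Phi=L_\theta(\cdot,s^k)-m_k\|\cdot\|_1$ is nonnegative, and its zeros with $\|y\|_1=1$ are minimizers. If $m_k=0$, then $x^k$ is a nonconstant zero. If $m_k<0$, every minimizer is a zero, and it is nonconstant by (2.1) and (3.1).

Scale a nonconstant zero $y$ so that $\|y\|_\infty=1$. By (2.4), $\int_0^1\Phi(y^{[t]})\,dt=0$. So all level vectors of $y$ are zeros of $\Phi$. One of them, say $z$, is nonconstant, because their average is $y$.

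Suppose $\theta=1$ and $m_k=0$. If $z_i=0$, then $0\le\Phi(z\pm\mathbf 1_i)=\mp s_i^k$, so $s_i^k=0$. Replacing all zero entries of $z$ by the negative of one nonzero entry gives a nonconstant binary zero of $\Phi$. ∎

As in [12, Section 3.1], $x^{k+1}$ is always a minimizer of this kind, and is binary up to scale when $\theta=1$ and $m_k=0$. Any choice among such minimizers is allowed here. Since $T$, $U$, $K$ and $\partial H_r$ are invariant under positive scaling, we may treat $x^k$ as ternary for $k\ge1$.

### 3.2. Subgradient selection

The first subgradient $s^0$ is arbitrary. Fix a nonconstant ternary $x$ and put $r=T(x)$. Let $\alpha$ be an entry of $x$ that is a weighted median, and let

$$
A=\sum_{x_j<\alpha}\mu_j-\sum_{x_j>\alpha}\mu_j,\qquad B=\sum_{x_j=\alpha}\mu_j,
$$

so that $|A|\le B$. Put $\operatorname{Sgn}(t)=\{\operatorname{sign}(t)\}$ for $t\ne0$, and $\operatorname{Sgn}(0)=[-1,1]$. The method uses vectors $s=(u+rv)/e$ with

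$$
u_i=\sum_jw_{ij}\zeta_{ij},\quad \zeta_{ij}=\zeta_{ji}\in\operatorname{Sgn}(x_i+x_j),\qquad
v_i\in\mu_i\operatorname{Sgn}(x_i-\alpha),\quad\sum_iv_i=0. \tag{3.2}
$$

They lie in $\partial H_r(x)$. Indeed, $\langle y,u\rangle\le I^+(y)$, and $\langle y,v\rangle=\sum_iv_i(y_i-c)\le\sum_i\mu_i|y_i-c|$ for every $c$, with equalities at $y=x$, $c=\alpha$.

For $\varepsilon=\pm1$, the *boundary indicator* is $b_i^\varepsilon=p_i+\varepsilon q_i+ra_i^\varepsilon$, where

$$
p_i=\sum_jw_{ij}\operatorname{sign}(x_i+x_j),\qquad q_i=\sum_{j:\,x_i+x_j=0}w_{ij},
$$

$$
a_i^\varepsilon=\begin{cases}\mu_i\operatorname{sign}(x_i-\alpha),&x_i\ne\alpha,\\ \varepsilon\min\{\mu_i,\ \varepsilon A+B-\mu_i\},&x_i=\alpha.\end{cases}
$$

Call the pair $(i,\varepsilon)$ *desired* if $x+\varepsilon\mathbf 1_i$ is ternary and

$$
\varepsilon b_i^\varepsilon>\delta_i,\qquad\text{where}\quad
\delta_i=\begin{cases}(1-\theta)d_i,&x_i=0,\\-(1-\theta)d_i,&x_i=\pm1.\end{cases} \tag{3.3}
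$$

**Boundary-detected selection.** *If desired pairs exist, pick any one of them, $(i,\varepsilon)$, and any subgradient with $es_i=b_i^\varepsilon$. Otherwise pick any subgradient.*

To obtain $es_i=b_i^\varepsilon$ in (3.2), set $\zeta_{ij}=\varepsilon$ whenever $x_i+x_j=0$, and set $v_i=a_i^\varepsilon$. The entries $v_j$ with $x_j=\alpha$ must sum to $A$. Choose those not yet fixed in proportion to $\mu_j$. This is admissible because $|A|\le B$ and, when $x_i=\alpha$, also $|a_i^\varepsilon|\le\mu_i$ and $|A-a_i^\varepsilon|\le B-\mu_i$.

**Lemma 3.2 (strict descent).** *If $F_r$ is negative at some neighbor of $x$, then the selected subgradient satisfies $\min_{\|y\|_1\le1}L_\theta(y,s)<0$.*

*Proof.* For any neighbor $z=x+\varepsilon\mathbf 1_i$,

$$
eQ(z)-eQ(x)\le\delta_i,\qquad I^+(z)-I^+(x)=\varepsilon p_i+q_i,\qquad N(z)-N(x)\le\varepsilon a_i^\varepsilon, \tag{3.4}
$$

and the first relation is an equality if $z\ne0$. The other two use that, for an integer $\ell$, the difference $|\ell+\varepsilon|-|\ell|$ is $\varepsilon\operatorname{sign}(\ell)$ if $\ell\ne0$ and is $1$ if $\ell=0$. To bound $N(z)$, try $c=\alpha$. If $x_i=\alpha$, try also $c=\alpha+\varepsilon$, which changes the sum by $\varepsilon A+B-\mu_i$.

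If $F_r(z)<0$, then $z\ne0$, and (3.4) with $F_r(x)=0$ gives $\delta_i-\varepsilon b_i^\varepsilon\le eF_r(z)<0$. So a desired pair exists. For the pair $(i,\varepsilon)$ that is actually picked, (3.1) and (3.4) give

$$
eL_\theta(x+\varepsilon\mathbf 1_i,s)\le\delta_i-\varepsilon b_i^\varepsilon<0.
$$

Scaling this vector into the unit ball finishes the proof. ∎

**Remark 3.3 (comparison with the printed formulas).** The indicator $b_i$ of [12] is $b_i^{-x_i}$ when $x_i=\pm1$, and is the one of $b_i^{\pm1}$ with larger modulus when $x_i=0$. The choice of median is immaterial: if it is not unique, every choice gives $a_i^\varepsilon=\mu_i$ on the upper half of the vertices and $a_i^\varepsilon=-\mu_i$ on the lower half. Thus (3.3) reads

$$
x_ib_i<(1-\theta)d_i\quad\text{if }x_i=\pm1,\qquad\qquad |b_i|>(1-\theta)d_i\quad\text{if }x_i=0.
$$

Steps 1–3 of [12, Section 3.2] produce a vector of the form (3.2). They differ from an instance of our selection in two places.

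1. At $x_i=\pm1$ they test $x_ib_i<0$.
2. At $x_i=0$ their stated aim is $es_i=b_i$, but the sign $\chi(i)$ in [12, (3.33)] can vanish and then miss this aim. We use the sign of $b_i$, as the later paper [13] does.

When $\theta=1$ and $x$ is binary, neither difference occurs.

### 3.3. Local analysis

**Theorem 3.4 (continuous and discrete local convergence).** *Let $\theta\in(0,1]$, and run $\mathbf{SIP}_\theta$ from any nonconstant $x^0\in\mathbb R^n$ with the selection of Section 3.2. For $\theta=1$, the selection printed in [12] may be used instead. Then $r^k$ is nonincreasing, and there are $k_0$ and $r^*$ such that for every $k>k_0$:*

1. *$r^k=r^*$, the iterate $x^k$ is nonconstant, and $T(y)\ge T(x^k)$ for all nonconstant $y\in K(x^k)$. In particular, $x^k$ minimizes $T$ in $U(x^k)$.*
2. *If $\theta=1$, then $x^k$ is binary up to scale, and $T(R_ix^k)\ge T(x^k)$ whenever $R_ix^k$ is nonconstant.*

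*Proof.* All iterates are nonconstant by Section 3.1. By (2.1) and (3.1),

$$
N(x^{k+1})(r^{k+1}-r^k)=eF_{r^k}(x^{k+1})\le e\,m_k\le0.
$$

Since $T$ takes finitely many values on ternary vectors, $r^k$ is constant from some index $k_0$ on. Hence $m_k=0$ for all $k\ge k_0$.

Let $k>k_0$. If $\theta=1$, then $x^k$ is binary because $m_{k-1}=0$, so at $x^k$ the printed selection is an instance of ours. As $m_k=0$, Lemma 3.2 shows that $F_{r^k}\ge0$ at every neighbor of $x^k$. Lemma 2.1 then gives $F_{r^k}\ge0$ on $K(x^k)$. Both assertions follow from (2.1) and (2.2). ∎

**Remark 3.5.** Theorem 3.4 of [12] asserts a strict descent guarantee: $m_k<0$ whenever some $s'\in\partial H_{r^k}(x^k)$ and some $y$ satisfy $L_\theta(y,s')<0$. Our selection has this property for all $k\ge1$. Indeed, for small $t>0$ the vector $x^k+ty$ lies in $K(x^k)$, and

$$
F_{r^k}(x^k+ty)\le L_\theta(x^k+ty,s')\le tL_\theta(y,s')<0,
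$$

so Lemmas 2.1 and 3.2 give $m_k<0$. Conversely, any selection with this guarantee inherits the conclusion of Lemma 3.2. Our theorem therefore holds for every such selection.

The last example shows that a correction for $\theta<1$ cannot be avoided.

**Example 3.6.** Let $\theta\in(0,1)$ and $M=3/\theta$. Take the path on $\{1,2,3,4\}$ with $w_{12}=1$, $w_{23}=2$, $w_{34}=M$ and $\mu_i=1$. Then $d=(1,3,M+2,M)$ and $e=2M+6$. At $x=(1,1,-1,-1)$ we have $r=1$, $v=x$ and

$$
b=(2,\ 0,\ 1-M,\ -1-M).
$$

No vertex has $x_ib_i<0$, so the printed selection finds no desired vertex and moves to its Step 2. That step sets $\zeta_{23}=-x_j$, where $j\in\{2,3\}$ has the larger $|b_j|$. Hence $\zeta_{23}=1$ and $es=(2,\ 4,\ 1-M,\ -1-M)$.

The numbers $l_i=e|s_i|-(1-\theta)d_i$ are $1+\theta$, $1+3\theta$, $2\theta$ and $4$. They are positive and sum to $\theta e$, so

$$
eL_\theta(y,s)\ge\sum_il_i\big(\|y\|_\infty-|y_i|\big)\ge0.
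$$

Moreover, $L_\theta(y,s)=0$ only for nonnegative multiples of $x$. The printed iteration started at $x/4$ therefore stays there forever. However,

$$
T(1,1-t,-1,-1)=1-\frac{3(1-\theta)t}{4-t}<T(x)\qquad(0<t\le1),
$$

so $x$ is not a minimizer in any neighborhood. The test (3.3) detects vertex $2$, since $x_2b_2=0<3(1-\theta)$.

## 4. Conclusions

Local convergence of the simple inverse power method rests on two facts about one-vertex moves. The boundary indicator detects any move that lowers the objective, and Jensen's inequality shows that these moves control the whole cone $K(x)$. The closed-form inner solution matters for speed but plays no part in the proof. The argument covers $\mathbf{SIP}$ with its original selection, and covers $\mathbf{SIP}_\theta$ for $\theta<1$ after the corrections in Remark 3.3. We have not examined how these corrections affect the numerical performance of the perturbation scheme in [12].

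## References

[1] X. Bresson, T. Laurent, D. Uminsky and J. H. von Brecht, *Convergence and energy landscape for Cheeger cut clustering*, Advances in Neural Information Processing Systems 25, 2012, pp. 1385–1393.

[2] K.-C. Chang, S. Shao, D. Zhang and W. Zhang, *Lovász extension and graph cut*, arXiv:1803.05257.

[3] W. Dinkelbach, *On nonlinear fractional programming*, Management Sci., 13 (1967), pp. 492–498.

[4] M. El Halabi, G. Orfanides and T. Hoheisel, *Difference of submodular minimization via DC programming*, International Conference on Machine Learning, 2023; arXiv:2305.11046.

[5] U. Feige, V. S. Mirrokni and J. Vondrák, *Maximizing non-monotone submodular functions*, SIAM J. Comput., 40 (2011), pp. 1133–1153.

[6] M. Hein and T. Bühler, *An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA*, Advances in Neural Information Processing Systems 23, 2010.

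[7] R. Iyer and J. Bilmes, *Algorithms for approximate minimization of the difference between submodular functions, with applications*, Uncertainty in Artificial Intelligence, 2012.

[8] L. Lovász, *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer, 1983, pp. 235–257.

[9] M. Narasimhan and J. Bilmes, *A submodular-supermodular procedure with applications to discriminative structure learning*, Uncertainty in Artificial Intelligence, 2005.

[10] S. Schaible, *Fractional programming. II, On Dinkelbach's algorithm*, Management Sci., 22 (1976), pp. 868–873.

[11] S. Shao and C. Yang, *Continuous iterative algorithms for anti-Cheeger cut*, arXiv:2103.10705.

[12] S. Shao and C. Yang, *A simple inverse power method for balanced graph cut*, arXiv:2405.18705, May 2024.

[13] S. Shao, C. Yang and X. Ye, *Conductance estimation in digraphs: submodular transformation, Lovász extension and Dinkelbach iteration*, arXiv:2506.23131.

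[14] S. Shao, D. Zhang and W. Zhang, *A simple iterative algorithm for maxcut*, arXiv:1803.06496.
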